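# Sharp conditions for the universal consistency of conditional $U$-statistics smoothed by Dirichlet and beta kernels

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conditional $U$-statistics with window or nearest-neighbor weights are consistent for every distribution of the data. We ask whether this remains true for the Dirichlet and beta kernel estimators of Bouzebda, Nezzal and Elhattab. Let $\varphi$ be a $U$-kernel of degree $m$ and let $d$ be the dimension of the covariate. For $d=1$, the estimator is universally $L^p$-consistent when $p>1$, but $p=1$ requires $\mathbb E|\varphi|\log_+^m|\varphi|<\infty$. For $d\ge2$, it is universally consistent for bounded $\varphi$, and no moment condition can replace boundedness. Even with Gaussian tails and the best admissible bandwidth, the $L^1$ error can tend to infinity almost surely. If the covariate has a bounded density and $p>1$, the sharp condition is $\mathbb E|\varphi|^p(\log^*|\varphi|)^{m(d-1)}<\infty$, where $\log^*$ is the inverse of the tower function. The positive results are uniform in the bandwidth $b$, under the conditions $b\to0$ and $nb^{d/2}\to\infty$. The proofs rest on a Kullback–Leibler version of Stone's lemma: the largest number of points at distance at least $\delta$ from the boundary that can share a unique nearest neighbor is of order $(\log^*(1/\delta))^{d-1}$.

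**Keywords:** asymmetric kernels; conditional $U$-statistics; Kullback–Leibler divergence; maximal inequality; Stone's lemma; universal consistency

**Mathematics Subject Classification:** 62G08, 62G20, 62H30, 42B25

## 1. Introduction

The $U$-statistics of Hoeffding [15] were carried over to regression by Stute [21]. Given i.i.d. pairs $(\mathbf X_i,\mathbf Y_i)$, his conditional $U$-statistics estimate
$$r^{(m)}(\varphi,\tilde{\mathbf x})=\mathbb E\big(\varphi(\mathbf Y_1,\dots,\mathbf Y_m)\mid(\mathbf X_1,\dots,\mathbf X_m)=\tilde{\mathbf x}\big)$$
by a locally weighted mean over $m$-tuples of distinct observations. The case $m=1$ is the Nadaraya–Watson estimator. In [10], Dony and Mason obtained consistency uniformly in the bandwidth.

Local averaging often works without any regularity assumption. In [20], Stone proved that nearest-neighbor regression is *universally consistent*: for every $p\geq1$ and every distribution with $\mathbb E|Y|^p<\infty$, the $L^p$ risk tends to zero. Devroye and Wagner [9] and Spiegelman and Sacks [19] proved the same for window kernels; see also [12]. In [22], Stute extended this theory to conditional $U$-statistics and applied it to discrimination.

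For covariates in a simplex or a cube, asymmetric kernels are used to remove boundary bias. Aitchison and Lauder [1] introduced the Dirichlet kernel, and Chen [5, 6] developed the beta kernel. Dirichlet density estimators are analyzed in [3, 18], and uniform rates for beta kernel regression are given in [14]. In [4], Bouzebda, Nezzal and Elhattab introduced conditional $U$-statistics with both kernels and deduced Bayes risk consistency in the discrimination problem of [22]. Local linear and Gasser–Müller smoothers with Dirichlet kernels are studied in [7, 11]. These regression results assume a smooth target and a regular design.

This leaves a basic question, which to our knowledge has not been considered even for $m=1$: *are the estimators of [4] universally consistent, as Stute's are?* The table gives our answer. Each condition is sufficient. In the first row it is the usual minimal assumption. In the second and fourth rows no moment of smaller order suffices, and in the third no moment condition suffices at all.

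| Covariate | Risk | Condition |
|---|---|---|
| $d=1$, any law | $L^p$, $p>1$ | $\mathbb E\lvert\varphi\rvert^p<\infty$ |
| $d=1$, any law | $L^1$ | $\mathbb E\lvert\varphi\rvert\log_+^m\lvert\varphi\rvert<\infty$ |
| $d\ge2$, any law | $L^p$, $p\ge1$ | $\varphi$ bounded |
| $d\ge2$, any bounded density | $L^p$, $p>1$ | $\mathbb E\lvert\varphi\rvert^p(\log^*\lvert\varphi\rvert)^{m(d-1)}<\infty$ |

The explanation is geometric. Both kernels are decreasing functions of a Kullback–Leibler divergence. Stone's proof uses the fact that a point of $\mathbb R^d$ is the Euclidean nearest neighbor of boundedly many others. We show that this fails for the divergence when $d\geq 2$, and we find the exact order of the failure.

Several of our tools are borrowed. The use of exchangeability and of a dense class of functions goes back to [20, 22]. In [2], Aldaz identified the uniform weak type $(1,1)$ constant of the centered maximal operator of a metric space with its Besicovitch constant. Our Lemma A.3 is a version of his upper bound without symmetry. Its factor $2$ was suggested by the bound of Harutyunyan et al. [13] on fractional domination in digraphs. The case $p=1$ uses Yano's extrapolation argument [23].

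Section 2 defines the estimators. Section 3 presents the geometric theorem and the resulting maximal inequality, and Section 4 the consistency theorems. Section 5 gives applications and Section 6 concludes. The proofs are in Appendix A, and the classical results they use are stated in Appendix B.

## 2. Preliminaries and estimation procedure

We treat two cases together. To each $\mathbf x=(x_1,\dots,x_d)\in\mathcal X$ we attach *parts* $x_1,\dots,x_J$, arranged in $J-d$ *groups* that each sum to one.

- **Dirichlet kernel.** Here $\mathcal X=\{\mathbf x\in[0,1]^d:x_1+\dots+x_d\le1\}$, $J=d+1$ and $x_{d+1}=1-x_1-\dots-x_d$. There is one group.
- **Beta kernel.** Here $\mathcal X=[0,1]^d$, $J=2d$ and $x_{d+j}=1-x_j$. The groups are the pairs $\{j,d+j\}$.

Put $|\mathbf x-\mathbf u|=\max_{j\le J}|x_j-u_j|$ and
$$D(\mathbf x,\mathbf u)=\sum_{j=1}^Jx_j\log\frac{x_j}{u_j}=\sum_{j=1}^J\Big(x_j\log\frac{x_j}{u_j}-x_j+u_j\Big),\tag{2.1}$$
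where $0\log(0/u)=0$, and $x\log(x/0)=\infty$ for $x>0$. Each term of the last sum is nonnegative, and it is at most $(x_j-u_j)^2/u_j$ when $u_j>0$. Pinsker's inequality gives
$$D(\mathbf x,\mathbf u)\ge2|\mathbf x-\mathbf u|^2.\tag{2.2}$$

Up to a factor that does not depend on $\mathbf u$, the Dirichlet kernel and the product beta kernel with bandwidth $b>0$ are equal to
$$K_b(\mathbf x,\mathbf u)=\prod_{j:\,x_j>0}(u_j/x_j)^{x_j/b}=e^{-D(\mathbf x,\mathbf u)/b}.$$
Let $(\mathbf X_i,\mathbf Y_i)$ be i.i.d. in $\mathcal X\times\mathbb R^q$, and let $\mu$ be the law of $\mathbf X_i$. Let $I(m,n)$ be the set of $m$-tuples of distinct elements of $\{1,\dots,n\}$, where $n\geq m$. The estimators (3.2) and (5.1) of [4], with a common bandwidth in all coordinates, are
$$\widehat r_n(\varphi,\tilde{\mathbf x};b)=\frac{\sum_{\mathbf i\in I(m,n)}\varphi(\mathbf Y_{i_1},\dots,\mathbf Y_{i_m})\prod_{s=1}^mK_b(\mathbf x_s,\mathbf X_{i_s})}{\sum_{\mathbf i\in I(m,n)}\prod_{s=1}^mK_b(\mathbf x_s,\mathbf X_{i_s})},\tag{2.3}$$
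where $\tilde{\mathbf x}=(\mathbf x_1,\dots,\mathbf x_m)$ and $0/0=0$. We may let $\varphi$ depend on the covariates too, by appending $\mathbf X_i$ to $\mathbf Y_i$. In moments and probabilities, $\varphi$ stands for $\varphi(\mathbf Y_1,\dots,\mathbf Y_m)$.

Define the tower sequence and its inverse by
$$e_0=1,\qquad e_{l+1}=\exp(e_l),\qquad\log^*t=\min\{l\ge1:t\le e_l\}.$$
Let $\rho(\mathbf x)$ be the smallest *nonzero* part of $\mathbf x$, and set
$$\mathcal X_l=\{\mathbf x\in\mathcal X:\rho(\mathbf x)\ge1/e_l\},\qquad l\geq1.$$
These sets increase to all of $\mathcal X$, boundary included.

### 2.1. Conditions and comments

**(C.1)** The bandwidth ranges over $\mathcal B_n=[b_n',b_n'']$, where $0<b_n'\le b_n''\to0$ and $n(b_n')^{d/2}\to\infty$.

**(C.2)** There are $C_0<\infty$ and an integer $l_0\geq0$ such that $\mu(\mathcal X\setminus\mathcal X_l)\le C_0/e_{l-l_0}$ for all $l>l_0$.

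For $p\geq1$ and a Borel set $A\subseteq\mathcal X^m$, we measure the error by
$$R_{n,p}(\varphi,A)=\mathbb E\int_A\sup_{b\in\mathcal B_n}\big|\widehat r_n(\varphi,\cdot\,;b)-r^{(m)}(\varphi,\cdot)\big|^p\,d\mu^m,\qquad R_{n,p}(\varphi)=R_{n,p}(\varphi,\mathcal X^m).$$
The supremum is measurable because (2.3) is continuous in $b$. The positive constants $c,C$ depend only on $d,m,p$ and may change from line to line.

**Comments.** Condition (C.1) does not involve $m$. For comparison, the uniform bound of [4, Corollary 3.5] tends to zero only if $nb^{m(2d+1)}\to\infty$.

Condition (C.2) is used only in Theorem 4.3. By Markov's inequality, it holds with $l_0=1$ whenever $\mathbb E\log(1/\rho(\mathbf X))<\infty$. This covers bounded densities, Dirichlet laws, and finite mixtures of such laws on the faces of $\mathcal X$.

## 3. A maximal inequality for conditional $U$-statistics

### 3.1. Nearest neighbors in Kullback–Leibler divergence

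Let $\alpha(l)$ be the supremum of the cardinalities of the sets $\mathcal E\subseteq\mathcal X_l$ for which some $\mathbf z\in\mathcal X$ satisfies
$$D(\mathbf x,\mathbf z)<D(\mathbf x,\mathbf y)\qquad\text{for all distinct }\mathbf x,\mathbf y\in\mathcal E.\tag{3.1}$$

**Theorem 3.1.** *There are constants $c_d,C_d>0$ such that $c_d\,l^{d-1}\le\alpha(l)\le C_d\,l^{d-1}$ for all $l\ge1$.*

Thus $\alpha$ is bounded exactly when $d=1$. The divergence $D(\mathbf x,\mathbf y)$ is large as soon as one part $y_j$ is exponentially small in $1/x_j$. When $d\geq2$, two points near the same vertex can therefore each be far from the other, because of different parts.

### 3.2. The maximal inequality and local consistency

**Theorem 3.2.** *For every distribution, $p>1$, $l\ge1$ and $n\ge m$,*
$$\mathbb E\int_{\mathcal X_l^m}\sup_{b>0}|\widehat r_n(\varphi,\cdot\,;b)|^p\,d\mu^m\le\Big(\frac{2p(4m)^p}{p-1}\,\alpha(l)\Big)^m\,\mathbb E|\varphi|^p.\tag{3.2}$$
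*The order $l^{m(d-1)}$ of the constant is optimal, even if the supremum is replaced by a single bandwidth.*

**Theorem 3.3.** *Assume (C.1), $p>1$ and $\mathbb E|\varphi|^p<\infty$. Then $R_{n,p}(\varphi,\mathcal X_l^m)\to0$ for every $l$.*

In particular, the estimator converges in measure for every $\mu$. If the parts below a fixed detection limit are zero, then $\mu(\mathcal X_l)=1$ for some $l$, and the $p$-th moment suffices for $L^p$-consistency.

## 4. Universal consistency of conditional $U$-statistics

In the counterexamples, $q=1$ and
$$Y=g(\mathbf X)\ge0,\qquad\varphi(y_1,\dots,y_m)=\min(y_1,\dots,y_m).\tag{4.1}$$
For $m=1$, this is ordinary regression without noise.

### 4.1. Arbitrary covariate distributions

**Theorem 4.1.** *Assume (C.1). For every $\mu$, we have $R_{n,p}(\varphi)\to0$ in each of the following cases:*

1. *$d\ge1$, $p\ge1$ and $\varphi$ is bounded;*
2. *$d=1$, $p>1$ and $\mathbb E|\varphi|^p<\infty$;*
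3. *$d=1$, $p=1$ and $\mathbb E|\varphi|\log_+^m|\varphi|<\infty$.*

**Theorem 4.2.** *Let $\Psi:[0,\infty)\to[0,\infty)$ be nondecreasing. If $d=1$, assume also that $\Psi(t)=o(t\log^mt)$ as $t\to\infty$. There is a model (4.1), with $\mu$ absolutely continuous and $\mathbb E\{\varphi+\Psi(\varphi)\}<\infty$, such that for every $(\mathcal B_n)$ satisfying (C.1),*
$$\inf_{b\in\mathcal B_n}\int\big|\widehat r_n(\varphi,\cdot\,;b)-r^{(m)}(\varphi,\cdot)\big|\,d\mu^m\longrightarrow\infty\quad a.s.$$

### 4.2. Covariates with a bounded density

**Theorem 4.3.** *Assume (C.1), (C.2) and $p>1$. If*
$$\mathbb E\,|\varphi|^p(\log^*|\varphi|)^{m(d-1)}<\infty,\tag{4.2}$$
*then $R_{n,p}(\varphi)\to0$.*

The extra factor in (4.2) grows more slowly than any iterate of the logarithm. Nevertheless, it cannot be reduced, even for smooth densities.

**Theorem 4.4.** *Let $d\ge2$ and $p>1$. Let $\Psi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\Psi(t)=o\big(t^p(\log^*t)^{m(d-1)}\big)$. For every positive sequence $b_n\to0$, there is a model (4.1) in which $\mu$ has a density in $C^\infty(\mathbb R^d)$, $\mathbb E\{\varphi^p+\Psi(\varphi)\}<\infty$, and*
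$$\limsup_{n\to\infty}\,\mathbb E\int\big|\widehat r_n(\varphi,\cdot\,;b_n)-r^{(m)}(\varphi,\cdot)\big|^p\,d\mu^m=\infty.$$

**Remark 4.5.** The densities in these counterexamples are not bounded away from zero, a property on which the proofs in [4] rely.

## 5. Applications

### 5.1. Discrimination problems

Suppose that $\varphi$ takes its values in $\{1,\dots,M\}$, as in [22] and [4, Section 6.1]. At $\tilde{\mathbf x}$, predict a value $j$ that maximizes $\widehat r_n(\mathbf 1\{\varphi=j\},\tilde{\mathbf x};b)$, where $b\in\mathcal B_n$. The error probability exceeds the Bayes risk by at most $\sum_jR_{n,1}(\mathbf 1\{\varphi=j\})$. By Theorem 4.1, this rule is Bayes risk consistent for every distribution, under (C.1) alone.

### 5.2. Nonparametric regression estimation

Take $m=1$, $d=2$ and $\Psi(t)=e^{t^2}$ in Theorem 4.2. We obtain a regression problem on the triangle with $\mathbb Ee^{Y^2}<\infty$ in which the $L^1$ error of the Dirichlet Nadaraya–Watson estimator diverges almost surely. On the same data, the ordinary window estimator is consistent in every $L^p$ by [9, 19].

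### 5.3. The bandwidth selection criterion

In $R_{n,p}$, the supremum over $b$ is inside the integral. Theorems 3.3, 4.1 and 4.3 therefore cover every data-driven bandwidth with values in $\mathcal B_n$, including the global and local cross-validation rules of [4, Section 8] restricted to this range. In the model of Theorem 4.2, no global selector with values in $\mathcal B_n$ is consistent.

## 6. Concluding remarks

Dirichlet and beta kernels retain the distribution-free guarantees of window kernels for bounded $U$-kernels. For unbounded ones, the guarantees depend on the dimension, through the quantity $\alpha(l)$.

Some questions remain. We have not determined the sharp condition for $p=1$ under (C.2). Our risks are integrated against $\mu^m$, so for nonatomic $\mu$ they say nothing about the diagonal $\mathbf x_1=\dots=\mathbf x_m$. Finally, the Bernstein kernel of [4] gives weight zero to observations whose first coordinate is zero, so its cells must be modified before the same question becomes meaningful for it.

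## A. Appendix-1

Throughout, $S(\mathbf x)=\sum_{i=1}^nK_b(\mathbf x,\mathbf X_i)$.

### A.1. A configuration near a vertex

All the lower bounds use one construction. Fix an integer $L\ge\max(3,d)$ and real numbers $T_1\ge L$ and $0<a\le1/(4d)$. Put $T_{k+1}=\exp(T_k^2)$, and define the disjoint boxes
$$Q_0=[a/2,a]^d,\qquad Q_{\boldsymbol\ell}=\prod_{j=1}^d\Big[\frac a{2T_{\ell_j}},\frac a{T_{\ell_j}}\Big],\quad\boldsymbol\ell\in\{1,\dots,L\}^d.$$
They lie in the interior of $\mathcal X$, within distance $da$ of the vertex $\mathbf 0$.

**Lemma A.1.** *Let $\mathbf x\in Q_{\boldsymbol\ell}$.*

1. *If $\mathbf u\in Q_0$, then $D(\mathbf x,\mathbf u)\le2da$.*
2. *If $\mathbf u\in Q_{\boldsymbol\ell'}$ and $\ell_j'>\ell_j$ for some $j$, then $D(\mathbf x,\mathbf u)\ge aT_1/4$.*
3. *If $T_1=L$ and $L$ is large, then $T_L\le e_{2L-2}$.*

*Proof.* (1) For $j\le d$ we have $x_j\le u_j$, so the $j$-th term of the last sum in (2.1) is at most $a$. For $j>d$ we have $u_j\geq1/2$, so these terms total at most $2d^2a^2\le da$.

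(2) With $T=T_{\ell_j}\ge3$, the $j$-th term is at least
$$x_j\{\log(x_j/u_j)-1\}\ge\frac a{2T}\{T^2-\log(2T)-1\}\ge\frac{aT}4.$$

(3) Since $3T_{k+1}^2\le\exp(3T_k^2)$, we have $\log^*T_L\le L-1+\log^*(3L^2)\le2L-2$ for large $L$. ∎

A *block* consists of the *hub* $Q_0$ and the *satellites* $Q_{\boldsymbol\ell}$, $\boldsymbol\ell\in\mathcal A$, for some $\mathcal A\subseteq\{1,\dots,L\}^d$. Let $U$ be the union of the satellites. Let $\nu(\boldsymbol\ell)$ be the number of $\boldsymbol\ell'\in\mathcal A$ with $\boldsymbol\ell'\le\boldsymbol\ell$ coordinatewise. Our main choice is
$$\mathcal A_L=\{\boldsymbol\ell:\ell_1+\dots+\ell_d=L\},\qquad\text{for which }\nu\equiv1\text{ and }|\mathcal A_L|=\binom{L-1}{d-1}\ge cL^{d-1}.$$

**Lemma A.2.** *Consider a model (4.1) in which every box of a block has $\mu$-measure $\varepsilon$, with $g=v$ on $Q_0$ and $g=0$ on $U$. Then $r^{(m)}(\varphi,\cdot)=0$ on $U^m$, and the following hold.*

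1. *Let $a\le b\le aT_1/L$ and $n\varepsilon\ge4m$. Suppose that every box contains between $n\varepsilon/2$ and $2n\varepsilon$ observations, and that the observations outside the block contribute at most $3n\varepsilon$ to $S(\mathbf x)$ for every $\mathbf x\in U$. Then, for $p\geq1$,*
$$\int_{U^m}\widehat r_n(\varphi,\cdot\,;b)^p\,d\mu^m\ge c\,v^p\Big(\varepsilon\sum_{\boldsymbol\ell\in\mathcal A}\nu(\boldsymbol\ell)^{-p}\Big)^m.$$
2. *Let $\mathcal A=\mathcal A_L$, $T_1\ge4m(2d+1)$, $a\ge b\log n$, and $\mathbf x_s\in Q_{\boldsymbol\ell_s}$ with $\boldsymbol\ell_s\in\mathcal A$ for $s\le m$. Suppose that $Q_0$ contains at least $m$ observations and that the boxes $Q_{\boldsymbol\ell_s}$ contain none. Suppose also that $D(\mathbf x_s,\mathbf X_i)\ge m(2d+1)a$ for all $s$ and all $\mathbf X_i$ outside the block. Then $\widehat r_n(\varphi,\tilde{\mathbf x};b)\ge v/2$.*

*Proof.* The first assertion holds because $r^{(m)}(\varphi,\tilde{\mathbf x})=\min_sg(\mathbf x_s)$.

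(1) For $\mathbf x\in Q_{\boldsymbol\ell}$, Lemma A.1(2) and $K_b\leq1$ give
$$S(\mathbf x)\le2n\varepsilon\{1+\nu(\boldsymbol\ell)+L^de^{-L/4}\}+3n\varepsilon\le Cn\varepsilon\,\nu(\boldsymbol\ell).$$
The denominator of (2.3) is at most $\prod_sS(\mathbf x_s)$. By Lemma A.1(1), the tuples in the hub contribute at least $v(n\varepsilon/4)^me^{-2dm}$ to the numerator. Hence $\widehat r_n\ge cv/\prod_s\nu(\boldsymbol\ell_s)$ on $\prod_sQ_{\boldsymbol\ell_s}$. Integration gives the claim.

(2) A tuple in the hub has weight at least $e^{-2dma/b}$. By Lemma A.1(2) and the hypotheses, any other tuple has weight at most $e^{-m(2d+1)a/b}\le n^{-m}e^{-2dma/b}$. The tuples in the hub therefore carry at least half of the total weight. ∎

### A.2. Proofs of Section 3

#### Proof of Theorem 3.1

*Lower bound.* Take $a=1/(4d)$ and $T_1=L>8d$. Choose $\mathbf z\in Q_0$ and one point in each $Q_{\boldsymbol\ell}$, $\boldsymbol\ell\in\mathcal A_L$. By Lemma A.1, these points satisfy (3.1). For large $L$, their parts are at least $1/(8dT_L)\ge1/e_{2L}$. Thus $\alpha(2L)\ge cL^{d-1}$. Since $\alpha$ is nondecreasing and $\alpha\geq1$, the lower bound follows.

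*Upper bound.* Let $\mathcal E$ and $\mathbf z$ satisfy (3.1), with $|\mathcal E|\ge2$. Then $H(\mathbf x):=D(\mathbf x,\mathbf z)$ is positive and finite on $\mathcal E$. In particular, $x_j=0$ whenever $z_j=0$. Put $s_j=x_j/z_j$, with $0/0=0$, and $\psi(s)=s\log s-s+1$. Then $H(\mathbf x)=\sum_jz_j\psi(s_j)$.

The *type* of $\mathbf x$ records, for each $j\leq J$,

- which of the sets $\{0\}$, $(0,\frac12)$, $[\frac12,1]$, $(1,\infty)$ contains $s_j$;
- the integer $\lfloor3Jz_j\psi(s_j)/H(\mathbf x)\rfloor$.

The number of types is bounded in terms of $d$, so we may assume that all points of $\mathcal E$ have the same type. Call $j$ *low* if $s_j\in(0,\frac12)$.

For distinct $\mathbf x,\mathbf y\in\mathcal E$, write $s_j=x_j/z_j$ and $t_j=y_j/z_j$. Let $\Delta_j=z_j(t_j-s_j)\log t_j$, with $\Delta_j=0$ if $s_j=t_j=0$. By (3.1),
$$0>D(\mathbf x,\mathbf z)-D(\mathbf x,\mathbf y)=\sum_jz_js_j\log t_j=H(\mathbf y)-\sum_j\Delta_j.\tag{A.1}$$

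**Step 1: indices that are not low.** We show that $\Delta_j\le H(\mathbf y)/J$ if $j$ is not low and $H(\mathbf y)\le H(\mathbf x)$.

The function $3\psi(t)-(t-1)\log t$ and its derivative vanish at $1$, and its second derivative is $(2t-1)/t^2$. Hence $(t-1)\log t\le3\psi(t)$ for $t\ge\frac12$.

If $\Delta_j>0$, then $s_j=1+\theta(t_j-1)$ for some $\theta\in[0,1)$, and convexity gives $\psi(s_j)\le\theta\psi(t_j)$. Therefore
$$\begin{aligned}\Delta_j&=z_j(1-\theta)(t_j-1)\log t_j\le3z_j\{\psi(t_j)-\psi(s_j)\}\\&\le3H(\mathbf y)\Big\{\frac{z_j\psi(t_j)}{H(\mathbf y)}-\frac{z_j\psi(s_j)}{H(\mathbf x)}\Big\}\le\frac{H(\mathbf y)}J,\end{aligned}$$
where the last step uses the equality of types.

**Step 2: low indices.** Put $\gamma=1/(7J)$ and $\tau_0=\frac12$. Let $\tau_k$ be the unique solution in $(0,\tau_{k-1})$ of
$$(\tau_{k-1}-\tau_k)\log(1/\tau_k)=\gamma.$$
This equation forces $\tau_k\downarrow0$. The numbers $\omega_k=\gamma/(2\tau_k)$ tend to infinity and satisfy $\omega_{k+1}\ge(\gamma/2)e^{2\omega_k}$. So there is $k_0=k_0(J)$ with $\omega_k\ge1$ and $\omega_{k+1}\ge e^{\omega_k}$ for all $k\ge k_0$. It follows that $\tau_{k_0+l}\le1/e_l$.

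If $j$ is low, then $s_j\ge x_j\ge1/e_l$. Hence $\tau_k\le s_j<\tau_{k-1}$ for exactly one $k\in\{1,\dots,k_0+l\}$, which we call the *level* of $\mathbf x$ at $j$. If $\mathbf x$ and $\mathbf y$ have the same level at $j$, then
$$\Delta_j\le\gamma z_j\le z_j\psi(t_j)/J\le H(\mathbf y)/J,$$
because $\psi(t_j)\ge\psi(\frac12)>\frac17$.

Any two points can be named so that $H(\mathbf y)\le H(\mathbf x)$. Step 1 and (A.1) then show that distinct points of $\mathcal E$ have distinct vectors of levels.

**Step 3: counting.** Every group contains an index with $s_j\ge1$, so at most $d$ indices are low. If at most $d-1$ are low, Step 2 gives $|\mathcal E|\le(k_0+l)^{d-1}$.

Suppose that $d$ indices are low. Then every group has exactly one index that is not low. Assume that the level of $\mathbf x$ exceeds that of $\mathbf y$ at every low index. Then $x_j<y_j<z_j$ at the low indices. Since each group sums to one, $x_j>y_j>z_j$ at the other indices. Thus every $\Delta_j$ is negative, contrary to (A.1).

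Consequently, each line in the direction $(1,\dots,1)$ contains at most one level vector. At most $d(k_0+l)^{d-1}$ such lines meet $\{1,\dots,k_0+l\}^d$. ∎

#### Proof of Theorem 3.2

Let $\mathbf u_1,\dots,\mathbf u_N\in\mathcal X$, with repetitions allowed. A *ball about $i$* is a set $\{k\le N:D(\mathbf u_i,\mathbf u_k)\le t\}$ with $0\le t<\infty$. For $f\ge0$ on $\{1,\dots,N\}$, define
$$Mf(i)=\mathbf 1\{\mathbf u_i\in\mathcal X_l\}\max_{B\text{ a ball about }i}\frac1{|B|}\sum_{k\in B}f(k).$$

**Lemma A.3.** *For $\theta>0$ and $p>1$,*
$$\#\{Mf>\theta\}\le\frac{2\alpha(l)}\theta\sum f,\qquad\sum(Mf)^p\le\frac{2^{p+1}p}{p-1}\,\alpha(l)\sum f^p.$$

*Proof.* Let $V=\{Mf>\theta\}$. For each $i\in V$, choose a ball $B_i$ about $i$ on which the mean of $f$ exceeds $\theta$. By Brouwer's fixed point theorem, there is $w\in[0,1]^V$ with
$$w_k=\max\Big(0,\;1-\sum_{i\in V\setminus\{k\}:\,k\in B_i}w_i\Big),\qquad k\in V.$$
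Since $k\in B_k$, this gives
$$\sum_{i\in V:\,k\in B_i}w_i\ge1\quad\text{for }k\in V,\text{ with equality if }w_k>0.\tag{A.2}$$

Fix $z\le N$. Let $V_z=\{i\in V:z\in B_i,\ w_i>0\}$ and $\sigma_z=\sum_{i\in V_z}w_i$. Join distinct $i,k\in V_z$ by an edge if $i\in B_k$ or $k\in B_i$. If they are not joined, then $D(\mathbf u_i,\mathbf u_z)<D(\mathbf u_i,\mathbf u_k)$, and the same holds with $i$ and $k$ exchanged. In particular $\mathbf u_i\ne\mathbf u_k$, and independent sets have at most $\alpha(l)$ elements. By (A.2) and Lemma B.1,
$$\sigma_z=\sum_{k\in V_z}w_k\sum_{i\in V:\,k\in B_i}w_i\ge\sum_{i\in V_z}w_i^2+\sum_{\text{edges }\{i,k\}}w_iw_k\ge\frac{\sigma_z^2}{2\alpha(l)}.$$
Thus $\sigma_z\le2\alpha(l)$. Summing (A.2) over $k\in V$, we get
$$|V|\le\sum_{i\in V}w_i|B_i|\le\frac1\theta\sum_z\sigma_zf(z)\le\frac{2\alpha(l)}\theta\sum f.$$

Next, $Mf\le M(f\mathbf 1\{f>\theta/2\})+\theta/2$. Hence $\#\{Mf>\theta\}\le4\alpha(l)\theta^{-1}\sum f\mathbf 1\{f>\theta/2\}$. Multiplying by $p\theta^{p-1}$ and integrating over $\theta$ gives the second inequality. ∎

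We apply this with $N=n+m$ and $\mathbf u_i=\mathbf X_i$, taking $\tilde{\mathbf X}=(\mathbf X_{n+1},\dots,\mathbf X_{n+m})$ as the evaluation point. On $\{1,\dots,N\}^m$, put
$$F(\mathbf i)=|\varphi(\mathbf Y_{i_1},\dots,\mathbf Y_{i_m})|\,\mathbf 1\{\mathbf i\in I(m,N)\},\qquad G=M_1\cdots M_mF,$$
where $M_s$ is $M$ acting on the $s$-th index.

Let $B_s$ be a ball about $n+s$, and let $\mathcal N$ be the number of tuples of $I(m,n)$ in $B_1\times\dots\times B_m$. We claim that
$$\mathcal N\ge(2m)^{-m}\prod_s|B_s|\qquad\text{whenever }\mathcal N>0.\tag{A.3}$$
Indeed, fix one such tuple and keep its entries at the places where $|B_s|\le2m$. Fill the other places one after another. Each of them admits at least $|B_s|-2m+1\ge|B_s|/(2m)$ choices, which proves (A.3).

Now insert
$$K_b(\mathbf x,\mathbf u)=\int_0^\infty\mathbf 1\{D(\mathbf x,\mathbf u)\le t\}\,b^{-1}e^{-t/b}\,dt$$
in (2.3). If the denominator is nonzero, this expresses $\widehat r_n(\varphi,\tilde{\mathbf X};b)$ as a weighted average of the means of $\varphi$ over nonempty sets $I(m,n)\cap\prod_sB_s$. By (A.3),
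$$\mathbf 1\{\tilde{\mathbf X}\in\mathcal X_l^m\}\sup_{b>0}|\widehat r_n(\varphi,\tilde{\mathbf X};b)|\le(2m)^mG(n+1,\dots,n+m).$$
By exchangeability, $G(\mathbf i)$ has the same law for all $\mathbf i\in I(m,N)$. Applying Lemma A.3 in each index gives
$$|I(m,N)|\,\mathbb E\,G(n+1,\dots,n+m)^p\le\mathbb E\sum_{\mathbf i}G(\mathbf i)^p\le\Big(\frac{2^{p+1}p}{p-1}\alpha(l)\Big)^m|I(m,N)|\,\mathbb E|\varphi|^p.$$
This proves (3.2).

For optimality, take one block with $\mathcal A=\mathcal A_L$, $T_1=L$, $a=b=1/(4d)$ and $v=1$. Give each box mass $\varepsilon=1/(|\mathcal A_L|+1)$. Then $\mathbb E\varphi^p=\varepsilon^m$, and $U\subseteq\mathcal X_{2L}$ for large $L$. For large $n$, the hypotheses of Lemma A.2(1) hold with probability at least $\frac12$. Hence
$$\mathbb E\int_{\mathcal X_{2L}^m}\widehat r_n(\varphi,\cdot\,;b)^p\,d\mu^m\ge cL^{m(d-1)}\,\mathbb E\varphi^p.\qquad∎$$

#### Proof of Theorem 3.3

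**Reduction.** The map $\varphi\mapsto R_{n,p}(\varphi,\mathcal X_l^m)^{1/p}$ is a seminorm. By Theorems 3.1 and 3.2 and Jensen's inequality,
$$R_{n,p}(\varphi,\mathcal X_l^m)\le Cl^{m(d-1)}\,\mathbb E|\varphi|^p\quad\text{for all }n.\tag{A.4}$$
It is therefore enough to treat a family of functions $\varphi$ whose linear span is dense in $L^p$.

Consider the functions $h=g(\mathbf X)+\xi(\mathbf X,\mathbf Y)$, where $g$ is continuous, $\xi$ is bounded and $\mathbb E(\xi\mid\mathbf X)=0$. They are dense in $L^p$, as one sees by approximating the conditional mean of a bounded function by a continuous one. So we may take $\varphi=\prod_sh_s(\mathbf X_s,\mathbf Y_s)$, with each $h_s=g_s+\xi_s$ of this form. Then $r^{(m)}(\varphi,\tilde{\mathbf x})=\prod_sg_s(\mathbf x_s)$. As $\varphi$ is bounded, it suffices to prove convergence in probability, uniformly in $b\in\mathcal B_n$, at $\mu^m$-almost every $\tilde{\mathbf x}$.

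**The weights.** Partition $\mathcal X$ into finitely many sets according to which parts vanish. If $\mathbf x$ and $\mathbf u$ lie in the same set and $|\mathbf x-\mathbf u|\le\rho(\mathbf x)/2$, then $D(\mathbf x,\mathbf u)\le2J|\mathbf x-\mathbf u|^2/\rho(\mathbf x)$. Applying Lemma B.2 to the restriction of $\mu$ to each set gives
$$\liminf_{t\downarrow0}\,t^{-d/2}\mu\{\mathbf u:D(\mathbf x,\mathbf u)\le t\}>0\quad\text{for $\mu$-almost every }\mathbf x.$$
Fix such an $\mathbf x$. Put $W_i=K_b(\mathbf x,\mathbf X_i)/S(\mathbf x)$ and $N(t)=\#\{i\le n:D(\mathbf x,\mathbf X_i)\le t\}$.

For $b\in\mathcal B_n$ we have $S(\mathbf x)\ge N(b_n')/e$. By (C.1), $N(b_n')$ is binomial with mean tending to infinity. Hence
$$\sup_{b\in\mathcal B_n}\max_iW_i\to0\quad\text{in probability}.\tag{A.5}$$
For $\eta>0$, (2.2) and the bound $S(\mathbf x)\geq N(\eta^2)e^{-\eta^2/b}$ give
$$\sup_{b\in\mathcal B_n}\sum_iW_i\mathbf 1\{|\mathbf X_i-\mathbf x|>\eta\}\le\frac n{N(\eta^2)}\,e^{-\eta^2/b_n''}\to0\quad a.s.$$
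Thus $\sum_iW_ig(\mathbf X_i)\to g(\mathbf x)$ uniformly in $b\in\mathcal B_n$.

**The noise.** Order the observations by increasing $D(\mathbf x,\mathbf X_i)$, breaking ties by index. Let $\bar\xi_k$ be the mean of $\xi$ over the first $k$ of them. It does not depend on $b$. With $W_{(n+1)}=0$, summation by parts gives
$$\Big|\sum_iW_i\xi(\mathbf X_i,\mathbf Y_i)\Big|=\Big|\sum_kk(W_{(k)}-W_{(k+1)})\bar\xi_k\Big|\le k_1\|\xi\|_\infty\max_iW_i+\max_{k>k_1}|\bar\xi_k|$$
for any $k_1<n$. By Lemma B.3, applied conditionally on the covariates,
$$\mathbb P\Big(\max_{k>k_1}|\bar\xi_k|>\eta\|\xi\|_\infty\Big)\le2\sum_{k>k_1}e^{-k\eta^2/2}.$$
Let $n\to\infty$ and then $k_1\to\infty$. We obtain $\sum_iW_ih(\mathbf X_i,\mathbf Y_i)\to g(\mathbf x)$ in probability, uniformly in $b\in\mathcal B_n$.

**Conclusion.** Divide the numerator and the denominator of (2.3) by $\prod_sS(\mathbf x_s)$. If the sums ran over all $n^m$ tuples, the denominator would be $1$ and the numerator would be a product of $m$ averages of the kind just treated. The tuples with a repeated index have total weight at most $\binom m2\max_{s,i}W_i(\mathbf x_s)$. This is negligible by (A.5). ∎

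### A.3. Proofs of Section 4

#### Proof of Theorem 4.1

(1) By Jensen's inequality, we may assume $p>1$. We have
$$R_{n,p}(\varphi)\le R_{n,p}(\varphi,\mathcal X_l^m)+(2\|\varphi\|_\infty)^p\,m\,\mu(\mathcal X\setminus\mathcal X_l).$$
Apply Theorem 3.3, and then let $l\to\infty$.

(2) When $d=1$, $\alpha$ is bounded. By monotone convergence, (3.2) and (A.4) then hold on all of $\mathcal X^m$, with $\sup_l\alpha(l)$ in place of $\alpha(l)$. The claim follows from (1) by truncating $\varphi$.

(3) For $k\geq1$, let $\varphi_k=\varphi\mathbf 1\{2^k<|\varphi|\le2^{k+1}\}$ and $\pi_k=\mathbb P(\varphi_k\ne0)$. Use (3.2) on $\mathcal X^m$ with exponent $1+1/k$, together with Hölder's inequality. With $C$ depending only on $m$,
$$R_{n,1}(\varphi_k)\le Ck^m2^k\pi_k^{k/(k+1)}\le Ck^m2^k(4\pi_k+4^{-k}).$$
The last step follows by considering separately $\pi_k\ge4^{-k-1}$ and $\pi_k<4^{-k-1}$. The right side is summable by hypothesis. Hence $\sup_nR_{n,1}(\varphi\mathbf 1\{|\varphi|>2^k\})\to0$ as $k\to\infty$, and (1) completes the proof. ∎

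#### Proof of Theorem 4.3

By Theorem 4.1, we may assume that $\kappa:=m(d-1)\ge1$. For $k\ge1$, put
$$A_k=\mathcal X_{2^{k+1}}^m\setminus\mathcal X_{2^k}^m,\qquad t_k=e_{2^{k-1}}.$$
Split $\varphi$ according to whether $|\varphi|\le t_k$, and apply (A.4) to the unbounded part. For all $n$,
$$R_{n,p}(\varphi,A_k)\le Ct_k^p\,\mu^m(A_k)+C2^{k\kappa}\,\mathbb E|\varphi|^p\mathbf 1\{|\varphi|>t_k\}.\tag{A.6}$$
By (C.2), $\mu^m(A_k)\le mC_0/e_{2^k-l_0}\le mC_0\exp(-t_k)$ for large $k$. So the first terms in (A.6) are summable. Moreover, $|\varphi|>t_k$ implies $2^{k-1}<\log^*|\varphi|$, whence
$$\sum_k2^{k\kappa}\mathbf 1\{|\varphi|>t_k\}\le C(\log^*|\varphi|)^\kappa.$$
So the second terms are summable by (4.2). It follows that $\sup_nR_{n,p}(\varphi,\mathcal X^m\setminus\mathcal X_{2^k}^m)\to0$ as $k\to\infty$. Theorem 3.3 handles the set $\mathcal X_{2^k}^m$. ∎

#### The common form of the counterexamples

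Fix a closed cube $Q^*$ in the interior of $\mathcal X$. Both counterexamples use a sequence of blocks that are disjoint from each other and from $Q^*$. Every box of block $k$ has mass $\varepsilon_k$, and the block has total mass $\pi_k$. The remaining mass is placed on $Q^*$. We set $g=v_k$ on the $k$-th hub and $g=0$ elsewhere.

With $\varepsilon_0=1$, we will ensure that
$$\pi_k\le\varepsilon_{k-1}/2,\qquad\varepsilon_k^m\Psi(v_k)\le2^{-k}.\tag{A.7}$$
Since $\varepsilon_k\le\pi_k/2$, the first inequality gives
$$\sum_{i>k}\pi_i<\varepsilon_k,\qquad k\geq0.\tag{A.8}$$
If $\varphi>0$, then all $m$ covariates lie in hubs, and $\varphi\le v_k$ for the smallest index $k$ among these hubs. Hence
$$\mathbb E\Psi(\varphi)\le\Psi(0)+\sum_k(2\varepsilon_k)^m\Psi(v_k)<\infty.$$

#### Proof of Theorem 4.2

We may replace $\Psi(t)$ by $\Psi(t)+t$. The measure $\mu$ will be uniform on each box and on $Q^*$.

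**Step 1: the masses.** For block $k$, take $\mathcal A=\mathcal A_{L_k}$ if $d\ge2$, and $\mathcal A=\{1,\dots,L_k\}$ if $d=1$. Given $\varepsilon_{k-1}$, put
$$\pi_k=\frac{\varepsilon_{k-1}}2,\qquad\varepsilon_k=\frac{\pi_k}{|\mathcal A|+1},\qquad\Gamma_k=\sum_{\boldsymbol\ell\in\mathcal A}\frac1{\nu(\boldsymbol\ell)},\qquad v_k=\frac k{(\varepsilon_k\Gamma_k)^m}.$$
Let $L_k\to\infty$ with $k$ and $\pi_k$ fixed.

- If $d\ge2$, then $\Gamma_k=|\mathcal A|$. So $v_k$ stays bounded while $\varepsilon_k\to0$.
- If $d=1$, then $\Gamma_k\sim\log L_k$, $v_k\to\infty$ and $\log v_k=O(\Gamma_k)$. So $\varepsilon_k^mv_k\log^mv_k$ stays bounded.

In both cases $\varepsilon_k^m\Psi(v_k)\to0$. We fix $L_k\geq\max(3,d)$ so that (A.7) holds.

**Step 2: the positions.** Exchanging the parts $x_1$ and $x_{d+1}$ is an affine symmetry of $\mathcal X$. It preserves $D$ and $|\cdot|$, and it sends $\mathbf 0$ to a vertex at distance $1$. We place the even blocks at $\mathbf 0$ and move the odd blocks by this symmetry. Let $\mathbf o_k$ be the vertex used by block $k$. Its parameters are
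$$a=a_k,\qquad T_1=L_ka_{k-1}/a_k,$$
where $a_0>a_1>\cdots$ are chosen inductively as follows.

When $a_{k-1}$ is to be chosen, blocks $1,\dots,k-2$ are already determined. Choose $\eta_k\in(0,\frac14]$ so that these blocks and $Q^*$ are at distance at least $2\eta_k$ from $\mathbf o_k$. Then take $a_{k-1}$ so small that
$$da_{k-1}\le\eta_k,\qquad\exp(-2\eta_k^2/a_{k-1})\le\varepsilon_k,\qquad a_{k-1}\le\varepsilon_k^4.$$
Block $k-1$ is at distance at least $\frac34$ from $\mathbf o_k$, and block $k$ is within $\eta_k$ of $\mathbf o_k$. So block $k$ is at distance at least $\eta_k$ from $Q^*$ and from all earlier blocks. By (2.2), the observations in those sets contribute at most $n\varepsilon_k$ to $S(\mathbf x)$ whenever $\mathbf x$ is in block $k$ and $b\le a_{k-1}$.

**Step 3: divergence.** Let $k_n$ be the largest $k$ with $\varepsilon_k\ge n^{-1/2}$. The first $k_n$ blocks contain at most $\sqrt n$ boxes. By Lemma B.3 and (A.8), outside an event of probability at most $3\sqrt n\,e^{-\sqrt n/8}$, the following hold for every $1\le k\le k_n$:

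- each box of block $k$ contains between $n\varepsilon_k/2$ and $2n\varepsilon_k$ observations;
- the blocks after $k$ contain at most $2n\varepsilon_k$ observations in total.

By the Borel–Cantelli lemma, these statements hold almost surely for all large $n$. Lemma A.2(1) then gives
$$\int|\widehat r_n(\varphi,\cdot\,;b)-r^{(m)}(\varphi,\cdot)|\,d\mu^m\ge cv_k(\varepsilon_k\Gamma_k)^m=ck$$
for all $1\leq k\le k_n$ and $b\in[a_k,a_{k-1}]$.

Under (C.1), we have $a_{k_n}\le\varepsilon_{k_n+1}^4<n^{-2}\le b_n'$ and $b_n''\le a_0$ for large $n$. So these intervals cover $\mathcal B_n$. Since $b_n''\to0$, the smallest $k$ whose interval meets $\mathcal B_n$ tends to infinity. ∎

#### Proof of Theorem 4.4

Put $\kappa=m(d-1)\geq1$, and replace $\Psi(t)$ by $\Psi(t)+t^p$. After passing to a subsequence, one of the following two cases holds. In each, we define $\varepsilon$ and $a$ as functions of $n$.

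- **Case I:** $b_n\log n\to0$. Put $\varepsilon=1/n$ and $a=\max(b_n\log n,1/\log n)$.
- **Case II:** $\inf_nb_n\log n>0$. Put $\varepsilon=\exp(-b_n^{-1/2})$ and $a=b_n$. Then $\varepsilon\ge n^{-1/2}$ for large $n$.

In both cases, $a\to0$, $\varepsilon\to0$ and $1/a\le\log^2(1/\varepsilon)$ for large $n$.

**Step 1: the blocks.** Consider the block at $\mathbf 0$ with this value of $a$ and with
$$L=T_1=\lfloor\tfrac12\log^*(1/\varepsilon)\rfloor,\qquad\mathcal A=\mathcal A_L.$$
For large $n$ we have $1/\varepsilon>e_{2L-1}$, so Lemma A.1(3) gives $T_L\le\log(1/\varepsilon)$. All sides of all boxes therefore have length at least $1/\{2\log^3(1/\varepsilon)\}$.

Fix a $C^\infty$ probability density supported in $(0,1)^d$, and put a rescaled copy of it, of mass $\varepsilon$, on each box. Let $f$ be the sum of these copies. For each fixed $k$,
$$\|f\|_{C^k}=O\big(\varepsilon\log^{3(d+k)}(1/\varepsilon)\big)\to0,$$
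and the total mass of $f$ also tends to zero.

Define $v$ by $v^p\varepsilon^mL^\kappa=k$. For fixed $k$, we have $v\to\infty$. Also $v\le\exp(1/\varepsilon)$ for large $n$, so that $\log^*v\le3L$. The hypothesis on $\Psi$ now gives $\varepsilon^m\Psi(v)\to0$.

Suppose that blocks $1,\dots,k-1$ have been chosen. Let $2\eta_k>0$ be the distance from $\mathbf 0$ to the union of $Q^*$ and these blocks. As block $k$ we take the block just described, for a sample size $n_k>n_{k-1}$ so large that (A.7) holds and
$$\|f_k\|_{C^k}\le2^{-k},\qquad L_k\ge4m(2d+1),\qquad da_k\le\eta_k,\qquad m(2d+1)a_k\le2\eta_k^2.$$
In Case II we also require $\exp(-2\eta_k^2/b_{n_k})\le\varepsilon_k$, which holds once $b_{n_k}$ is small.

Block $k$ is then at distance at least $\eta_k$ from $Q^*$ and from the earlier blocks. Adding a smooth bump on $Q^*$ to $\sum_kf_k$ gives a probability density in $C^\infty(\mathbb R^d)$.

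**Step 2: the risk.** Take $n=n_k$ and $b=b_{n_k}$, with $k$ large.

In Case I, fix points $\mathbf x_1,\dots,\mathbf x_m$ in satellites of block $k$. Consider the event that the $k$-th hub contains exactly $m$ observations, while the satellites containing the $\mathbf x_s$ and all later blocks contain none. By (A.8), its probability is at least
$$\binom nmn^{-m}\Big(1-\frac{m+2}n\Big)^n\ge c.$$
On this event, (2.2) and Lemma A.2(2) give $\widehat r_n(\varphi,\tilde{\mathbf x};b)\ge v_k/2$. We then integrate over $\tilde{\mathbf x}$.

In Case II, Lemma B.3 and (A.8) show that, with probability at least $\frac12$, each box of block $k$ contains between $n\varepsilon_k/2$ and $2n\varepsilon_k$ observations and the later blocks contain at most $2n\varepsilon_k$. By (2.2), $Q^*$ and the earlier blocks contribute at most $n\varepsilon_k$ to $S(\mathbf x)$ for $\mathbf x$ in block $k$. Hence Lemma A.2(1) applies.

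In both cases,
$$\mathbb E\int\big|\widehat r_{n_k}(\varphi,\cdot\,;b_{n_k})-r^{(m)}(\varphi,\cdot)\big|^p\,d\mu^m\ge c\,v_k^p(\varepsilon_k|\mathcal A_{L_k}|)^m\ge c\,v_k^p\varepsilon_k^mL_k^\kappa=ck,$$
which tends to infinity with $k$. ∎

## B. Appendix-2

**Lemma B.1** (Motzkin and Straus [17], applied to the complement graph). *Suppose that every independent set of a finite graph has at most $\alpha$ vertices. Then, for all nonnegative vertex weights $w_i$,*
$$\sum_iw_i^2+2\sum_{\text{edges }\{i,k\}}w_iw_k\ge\frac1\alpha\Big(\sum_iw_i\Big)^2.$$

**Lemma B.2** (see [8] and [12, Chapter 24]). *Let $\mu'$ be a finite Borel measure on $\mathbb R^d$, and let $B(\mathbf x,h)$ be the Euclidean ball of radius $h$. Then $\liminf_{h\downarrow0}h^{-d}\mu'(B(\mathbf x,h))>0$ for $\mu'$-almost every $\mathbf x$.*

**Lemma B.3** (Chernoff–Hoeffding bounds; see [16]). *If $\bar\xi_k$ is the mean of $k$ independent centered variables with values in $[-1,1]$, then $\mathbb P(|\bar\xi_k|>\eta)\le2e^{-k\eta^2/2}$. If $N$ is binomial with mean at most $\theta$, then $\mathbb P(N\ge2\theta)\le e^{-\theta/3}$. If its mean equals $\theta$, then $\mathbb P(N\le\theta/2)\le e^{-\theta/8}$.*
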